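# Differentiating a Tensor Language by Counting Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does reverse-mode differentiation stay cheap when tensor code may not accumulate into memory? Bernstein, Mara, Li, Maclaurin and Ragan-Kelley showed that a program in their Tensor SSA form has a purely functional adjoint of at most four times its cost. Here cost is the number of real arithmetic operations plus the sizes of the input and output. Their proof follows a second cost model through sixteen rewrite rules on inner products. We replace it by the classical count of edges minus vertices, applied once to the tensor entries whose adjoint is a non-empty sum. A program with $c$ operations and $m$ scalar outputs has an adjoint with at most $4c+m$ operations, provided that black-box functions take at most two arguments and have unit-cost adjoint primitives. (The original rules treat black boxes of one argument.) With up to $r\ge2$ arguments the bound is $2rc+m$. A one-pass flattening extends both bounds to the whole language.

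## 1 Introduction

The *cheap gradient principle* says that a gradient costs at most a constant multiple of the function it differentiates. Imperative systems achieve this by accumulating derivatives in place. A purely functional tensor program must instead define each adjoint tensor by a single formula, and the obvious formula can be far too expensive. Consider

$$\mathbf{let}\ W=\boxplus_{i<n}\boxplus_{j<n}\,x[j]\ \ \mathbf{in}\ \sum_{k<n}W[k,k],$$

where $\boxplus$ builds an array. Copying $x$ into every row of $W$ takes no arithmetic, so the program performs $n-1$ additions. The adjoint of that copy sums each column of a matrix, which takes $n(n-1)$ additions.

Bernstein et al. [1] solve this problem by guarding sums with predicates. Their main theorem [1, §6.3] bounds the cost of the adjoint of a Tensor SSA program, input and output sizes included, by four times that of the program. To prove it, they bound the forward derivative, extend the language with inner products, assign costs to the new constructs, and check that their rewrite rules respect those costs.

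We ask: **can the bound be read off the finished adjoint, without following the process that builds it?** It can, because every Tensor SSA statement is a guarded sum of terms, and so is its adjoint. The cost proof then needs only two facts: each argument of a term contributes at most one term to the adjoint, and adding $t\ge1$ terms takes $t-1$ additions.

Our contributions, all in the arithmetic cost model of [1], are:

- A proof of the main theorem of [1] from one differentiation rule and one count (§6.2). It uses no forward-mode bound, extended language or second cost model. It also applies to the code emitted by the original rules (§6.3).
- The sharper bound $2rc+m$ for a program with $c$ operations and $m$ scalar outputs, whose black boxes have at most $r\ge2$ arguments and unit-cost adjoint primitives. The theorem of [1] follows from the case $r=2$. Some dependence on $r$ is necessary (§6.4).
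- One cost-preserving flattening in place of four normalization passes (§5.3). It is needed only to go beyond Tensor SSA.

## 2 Examples and Overview

### 2.1 A Broadcast and a Trace

Call an entry of a tensor a *cell*. Write $[p]\cdot e$ for the expression that is $e$ when $p$ holds and zero otherwise. To differentiate the program above, we turn each access around by summing over all iterations that read a given cell:

$$\bar W[h_0,h_1]=\sum_k\,[k=h_0\wedge k=h_1]\cdot dy .$$

This sum is empty off the diagonal. The predicate $L_W(h_0,h_1)=\exists k\,(k=h_0\wedge k=h_1)$ says where it is non-empty, and we call those cells of $W$ *live*. We turn the next access around in the same way, keeping only live readers:

$$\bar x[h]=\sum_{i,j}\,[j=h\wedge L_W(i,j)]\cdot\bar W[i,j].$$

Each of these sums has one term, so no additions remain.

### 2.2 Who Pays for Fan-Out

In general the adjoint has one term for each output and one for each read made by a live cell. Its non-empty sums correspond to the live cells. Hence

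$$\#\text{additions}=\#\text{outputs}+\sum_{v\text{ live}}\bigl(\#\text{reads made by }v\;-\;1\bigr).$$

A cell that combines $d$ values by binary operations has already spent $d-1$ operations, so the original program pays for the right-hand sum. In the example, the trace contributes $n-1$, each diagonal cell of $W$ contributes $0$, and each cell of $x$ contributes $-1$. With the one output, the total is $0$.

**Overview.** After discussing prior work, we recall the language (§4), describe the common shape of its statements (§5), and turn this count into a proof (§6).

## 3 Relation to Prior Work

**Scalar programs.** Reverse mode is due to Linnainmaa [8], and constant-factor bounds for it are classical [2, 5]. Our correctness argument is its standard description as a transposed triangular system [5]. Counting additions as edges minus vertices is also classical. Kaminski, Kirkpatrick and Bshouty [7] show that transposing a linear algorithm changes its number of additions by the number of outputs minus the number of inputs, when the matrix has no zero rows or columns. See [3] for the corrections that zeros require.

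**Tensor programs.** The language, the cost model and the masks are those of [1], and our adjoint does essentially the same arithmetic as theirs. In [1, §2.2] the authors sketch the edges-minus-vertices count for scalar programs and point out that dead code and zeros break it. For tensors they then argue rule by rule. Our observation is that their masks select exactly the cells on which the global count is valid, so the rule-by-rule argument can be dropped. Turning an access around is likewise familiar, through Kronecker deltas [11] or transposed relations [4].

**Other cost proofs.** Radul et al. [9] factor reverse mode into linearization, unzipping and transposition. They prove an amortized bound by induction, for a linearly typed language that charges for discarded values. Smeding and Vákár [10] give an amortized analysis using sparse cotangents and mutable accumulation. Huot and Shaikhha [6] treat a pure language built on map and reduce. These works concern other languages and cost models. We know of no proof of the theorem of [1] besides the original, and we use none of the results above as a lemma.

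## 4 Language Definition

### 4.1 Definition and Evaluation

The language of [1] has the following grammar.

$$\begin{aligned}
e::={}&x\mid c\mid e+e\mid e\cdot e\mid f(e,\dots)\mid (e,e)\mid\pi_0e\mid\pi_1e\\
&\mid\boxplus_{i<n}e\mid\textstyle\sum_{i<n}e\mid e[a]\mid[p]\cdot e\mid\mathbf{let}\ x=e\ \mathbf{in}\ e\\
p::={}&a<a\mid a\le a\mid a=a\mid R(a,\dots)\mid p\wedge p\mid p\vee p\mid\exists_{i<n}\,p\\
T::={}&\mathbb R\mid T\times T\mid[n]T
\end{aligned}$$

Here $n$ is a size variable, $a$ is an affine expression in indices and sizes, $R$ is a relation given as data, and $f$ is a smooth black-box function. Addition, multiplication, summation and black boxes act on scalars. The guard $[p]\cdot e$ applies at any type, and it returns zero without evaluating $e$ when $p$ fails.

Expressions are assumed well typed, with every evaluated access in range. We let a single letter stand for a list of indices, possibly empty, and omit the ranges. Equality of lists is a conjunction, and *true* and *false* abbreviate $0=0$ and $0<0$.

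### 4.2 Expressions Denote Functions

Fix the sizes and relations. An expression then denotes a smooth map from the type $T_I$ of its free variables to its result type $T_O$. Write $|T|$ for the number of scalars in a value of type $T$.

A *tensor* is a value of type $[n_1]\cdots[n_k]\mathbb R$ with $k\ge0$. A *leaf* of a type is a choice of one side at each pair on the way down to $\mathbb R$. A value amounts to one tensor per leaf, whose dimensions are the array sizes met on the way.

### 4.3 Cost Model

Write $t_+=\max(t,0)$. The cost model of [1, §4.3] is as follows.

- Variables and constants cost $0$.
- A multiplication or black-box call costs $1$ plus the cost of its arguments.
- Pairs, projections, accesses and lets cost the total of their parts. A generator costs the total of its iterations.
- $[p]\cdot e$ costs as much as $e$ if $p$ holds, and $0$ otherwise.
- In $[p_0]\cdot e_0+[p_1]\cdot e_1$ and in $\sum_s[p]\cdot e$, suppose that $t$ summands have true guards. The cost is $(t-1)_+$ plus the cost of those summands. A missing guard is *true*, and consecutive summation signs form one sum.

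Memory traffic, index arithmetic and predicates are not charged. In particular, splitting a variable into its leaves and assembling a value from leaves are free. Put

$$\operatorname{cost}_{IO}(e)=\operatorname{cost}(e)+|T_I|+|T_O| .$$

All our transformations act on program text alone. The resulting bounds hold for every choice of sizes and relations.

## 5 Normal Forms

### 5.1 Sum Form

A *clause* with free indices $g$ is an expression

$$\sum_s\,[p]\cdot\varphi\bigl(Y_1[a_1],\dots,Y_k[a_k]\bigr).\tag{1}$$

The $Y_j$ are tensor variables, and the index lists $a_j$ are in range whenever $p$ holds. The function $\varphi$ is the identity, multiplication or a black box. For fixed $g$, each $s$ satisfying $p$ gives one *term*, which *reads* the cells $Y_j[a_j]$. A term is a *copy* if $\varphi$ is the identity, and an *operation* otherwise.

A *guarded sum* is an expression paired with a predicate. It is either $(0,\mathit{false})$, or a clause (1) paired with $\exists_s\,p$, or a combination of two guarded sums,

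$$(S_0,P_0)\oplus(S_1,P_1)=\bigl([P_0]\cdot S_0+[P_1]\cdot S_1,\ \ P_0\vee P_1\bigr).\tag{2}$$

Its terms are those of all its clauses.

**Lemma 5.1.** *Suppose that at a given index a guarded sum $(S,P)$ has $t$ terms, $w$ of them operations. Then $S$ evaluates to the sum of these terms, $P$ holds exactly when $t>0$, and $S$ costs $(t-1)_++w$.*

*Proof.* For $0$ and for a clause this is the definition of value and cost. In (2), by induction, a side with no terms has value and cost zero, so the guards change nothing. The new addition is charged exactly when both sides have terms. That is also exactly when $(t_0+t_1-1)_+$ differs from $(t_0-1)_++(t_1-1)_+$, and the difference is then $1$. ∎

A program is in *sum form* if it has three parts:

1. bindings of *source* tensors, namely the leaves of the inputs and any constant tensors $\boxplus_g c$;
2. statements $\mathbf{let}\ X=\boxplus_g S$, where $S$ comes from a guarded sum that reads only earlier tensors;
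3. a result whose leaves $Z_1,\dots,Z_q$ are among these tensors, with repetition allowed.

For a cell $v$, let $t(v)$ count its terms and $w(v)$ its operations. Both are $0$ for source cells. By Lemma 5.1,

$$\operatorname{cost}(e)=\sum_v\bigl((t(v)-1)_++w(v)\bigr).\tag{3}$$

### 5.2 Tensor SSA

A Tensor SSA program [1, §5.4] is a sequence of bindings that returns a tuple of its variables. Each right-hand side is a leaf of an input, a constant tensor, or one of

$$\begin{array}{ll}
\boxplus_g\bigl([p_0]\cdot X_0[g]+[p_1]\cdot X_1[g]\bigr),\qquad&\boxplus_g\,[p]\cdot f(X_0[g],\dots),\\[4pt]
\boxplus_g\sum_{i,s}[p]\cdot X_0[i],&\boxplus_g\sum_{i_0,i_1,s}[p]\cdot X_0[i_0]\cdot X_1[i_1].
\end{array}$$

The first of these is $\oplus$ of two clauses, up to a repeated guard that affects neither value nor cost. The other three are single clauses, and an input binding copies a source. So a Tensor SSA program is already in sum form.

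### 5.3 Flattening

This subsection is not needed for the theorem on Tensor SSA. It applies the loop-fission idea behind the let-lifting of [1, §5.1] to all subexpressions at once.

**Lemma 5.2.** *Every expression can be translated into sum form with the same value, the same cost and the same black boxes.*

*Proof.* Rename bound variables apart. Parse $[p_0]\cdot b_0+[p_1]\cdot b_1$ and $\sum_s[p]\cdot b$ as single nodes, as the cost model does. For a node $u$, let $i$ list the loop indices bound above it, and let $G_u$ be the conjunction of the guards above it. Then $u$ is evaluated once for each $i$ satisfying $G_u$.

For each leaf $\ell$ of the type of $u$, define a tensor $X_{u,\ell}[i,j]$, where $j$ ranges over the dimensions of the leaf. Its clauses are given below, with $G_u$ conjoined to every guard. We list children before parents, and the definition of a let before its body.

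| Node $u$ | $X_{u,\ell}[i,j]$ |
|---|---|
| input or constant | entry $j$ of the corresponding source |
| variable defined by $b$ | $X_{b,\ell}[i',j]$, where $i'$ is the part of $i$ bound above $b$ |
| $\mathbf{let}\ x=b_0\ \mathbf{in}\ b_1$ | $X_{b_1,\ell}[i,j]$ |
| $(b_0,b_1)$, with $\ell=\kappa\ell'$ | $X_{b_\kappa,\ell'}[i,j]$ |
| $\pi_\kappa b$ | $X_{b,\kappa\ell}[i,j]$ |
| $\boxplus_{k<n}b$ | $X_{b,\ell}[i,j]$, where the first entry of $j$ serves as $k$ |
| $b[a]$ | $X_{b,\ell}[i,a,j]$ |
| $[p]\cdot b$ | $[p]\cdot X_{b,\ell}[i,j]$ |
| $b_0\cdot b_1$ or $f(b_0,\dots)$ | $X_{b_0}[i]\cdot X_{b_1}[i]$ or $f(X_{b_0}[i],\dots)$ |
| $[p_0]\cdot b_0+[p_1]\cdot b_1$ | $[p_0]\cdot X_{b_0}[i]\ \oplus\ [p_1]\cdot X_{b_1}[i]$ |
| $\sum_s[p]\cdot b$ | $\sum_s[p]\cdot X_b[i,s]$ |

Every term reads nodes only at iterations where they are evaluated. For a variable defined by $b$, this holds because $G_u$ implies $G_b$. By induction along the list, $X_{u,\ell}[i,\cdot]$ is therefore leaf $\ell$ of the value of $u$ whenever $G_u$ holds. We return the tensors of the root.

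Where $G_u$ fails there are no terms. In the first eight rows a cell has at most one term, a copy, so it is free. The last three rows are scalar, and there Lemma 5.1 charges exactly what §4.3 charges the node itself. Summing over nodes and iterations shows that the cost is unchanged. ∎

## 6 Derivatives

### 6.1 The Derivative of an Expression

Let $\sigma$ be a set of inputs of $e$, and let $J$ be the Jacobian of $e$ with respect to them. An adjoint of $e$ takes the inputs of $e$ together with $dy:T_O$, and returns $J^{\mathsf T}dy$.

For each function $\varphi$ and argument position $j$, put

$$\varphi_j^{\mathsf T}(u_1,\dots,u_k,z)=\partial_j\varphi(u_1,\dots,u_k)\cdot z .$$

For the identity this is the copy $z$. For multiplication it is the single product $u_2\cdot z$ or $u_1\cdot z$. For a black box $f$ we take $f_j^{\mathsf T}$ to be another black box, as [1] does with its primitive $D^Tf$. Thus copies transpose to copies, and operations to operations.

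### 6.2 The Adjoint (Reverse) Derivative

Let $e$ be in sum form, and let $dy_1,\dots,dy_q$ be the leaves of $dy$. The program $\mathbf D^{\mathsf T}[e\mid\sigma]$ begins with the bindings of $e$. Then, for each tensor $Y$ from last to first, sources included, it binds $\bar Y=\boxplus_hS_Y$. Here $(S_Y,L_Y)$ is the guarded sum of the following clauses, combined in any order.

- **Seeds.** For each $l$ with $Z_l=Y$, the copy $dy_l[h]$.
- **Flipped clauses.** For each clause (1) in the definition of a tensor $X[g]$, and each position $j$ with $Y_j=Y$, the clause

$$\sum_{g,s}\,\bigl[\,p\wedge a_j=h\wedge L_X(g)\,\bigr]\cdot\varphi_j^{\mathsf T}\bigl(Y_1[a_1],\dots,Y_k[a_k],\bar X[g]\bigr).\tag{4}$$

Since $X$ comes after $Y$ in $e$, both $\bar X$ and $L_X$ are already defined. The program returns the tensors $\bar Y$ for the leaves of the inputs in $\sigma$. It is an ordinary, purely functional expression of the language.

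Call a cell $X[g]$ *live* if $L_X(g)$ holds. By Lemma 5.1, this means that its adjoint $\bar X[g]$ has at least one term. When $p$ holds, exactly one $h$ satisfies $a_j=h$. We can therefore list the terms of the new statements:

> $(\ast)$ There is one seed for each scalar output, and one term for each read made by a term of a live cell.

A term that reads the same cell in two positions makes two reads.

**Theorem 6.1 (correctness).** *For $e$ in sum form, $\mathbf D^{\mathsf T}[e\mid\sigma]$ computes $J^{\mathsf T}dy$.*

*Proof.* Collect all cells of $e$ in a vector $z$, and their adjoints in $\bar z$. Let $A_{vu}$ be the sum of the partial derivatives $\partial_j\varphi$ over all reads of $u$ by terms of $v$. Let $B$ place the inputs in $\sigma$ at their source cells, and let $C$ list the output cells. By the chain rule, a perturbation $dx$ of the inputs induces a perturbation $dz$ with

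$$(I-A)\,dz=B\,dx,\qquad J\,dx=C\,dz .$$

The new statements compute $\bar z_u=(C^{\mathsf T}dy)_u+\sum_{v\text{ live}}A_{vu}\bar z_v$. If $v$ is not live, then $\bar z_v$ is an empty sum, so we may drop the restriction to live cells. This gives $(I-A)^{\mathsf T}\bar z=C^{\mathsf T}dy$. For every $dx$, then,

$$\langle dy,J\,dx\rangle=\langle C^{\mathsf T}dy,dz\rangle=\langle\bar z,(I-A)\,dz\rangle=\langle B^{\mathsf T}\bar z,dx\rangle ,$$

and $B^{\mathsf T}\bar z$ is what the program returns. ∎

**Theorem 6.2 (cost of the adjoint).** *Let $e$ be in sum form, for instance in Tensor SSA form. Let $r\ge2$ bound the number of arguments of its black boxes, and let their adjoint primitives have unit cost. Then*

$$\operatorname{cost}\bigl(\mathbf D^{\mathsf T}[e\mid\sigma]\bigr)\le 2r\cdot\operatorname{cost}(e)+|T_O| .$$

*In particular, for $r=2$ we have $\operatorname{cost}_{IO}\bigl(\mathbf D^{\mathsf T}[e\mid\sigma]\bigr)\le4\cdot\operatorname{cost}_{IO}(e)$.*

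*Proof.* By Lemma 5.1, the new statements cost $1$ per copy and $2$ per operation, less $1$ for each non-empty sum. There is exactly one non-empty sum for each live cell.

Now apply $(\ast)$. The seeds are $|T_O|$ copies. A live cell $v$ gives rise to $t(v)-w(v)$ copies and at most $r\,w(v)$ operations. So the new statements cost at most

$$|T_O|+\sum_{v\text{ live}}\bigl(t(v)-1+(2r-1)\,w(v)\bigr)\ \le\ |T_O|+(2r-1)\operatorname{cost}(e),\tag{5}$$

where the inequality is (3). The bindings of $e$ add $\operatorname{cost}(e)$, which proves the first bound.

The inputs and outputs of the adjoint hold at most $2|T_I|+|T_O|$ scalars. For $r=2$, its $\operatorname{cost}_{IO}$ is thus at most $4\operatorname{cost}(e)+2|T_I|+2|T_O|\le4\operatorname{cost}_{IO}(e)$. ∎

**Corollary 6.3.** *Under the same assumptions on black boxes, every expression of the language has an adjoint in the language that satisfies the bounds of Theorem 6.2.*

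*Proof.* Flatten by Lemma 5.2, then apply Theorems 6.1 and 6.2. ∎

### 6.3 The Original Rewrite Rules

The theorem of [1] concerns the output of a particular rewrite system, defined for Tensor SSA with unary black boxes. We check that this output costs no more than ours.

The system keeps the bindings of $e$, and holds for each tensor a list of pending contributions, each with a mask. It starts from the seeds, masked by *true*, and visits the statements from last to first. At $X$ it merges the contributions two at a time by formula (2), obtaining a tensor $\bar X$ with a mask $L$. It then passes the following contribution to $X_0$, and the symmetric one to $X_1$ if there is one. (We have corrected two evident misprints in variable names.)

| Definition of $X[g]$ | Contribution to $X_0$ | Mask |
|---|---|---|
| $[p_0]\cdot X_0[g]+[p_1]\cdot X_1[g]$ | $\bar X$ | $p_0\wedge L$ |
| $[p]\cdot f(X_0[g])$ | $\boxplus_g[p\wedge L]\cdot f_1^{\mathsf T}(X_0[g],\bar X[g])$ | $p\wedge L$ |
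| $\sum_{i,s}[p]\cdot X_0[i]$ | $\boxplus_i\sum_{g,s}[p\wedge L]\cdot\bar X[g]$ | $\exists_{g,s}(p\wedge L)$ |
| $\sum_{i_0,i_1,s}[p]\cdot X_0[i_0]\cdot X_1[i_1]$ | $\boxplus_{i_0}\sum_{g,i_1,s}[p\wedge L]\cdot\bar X[g]\cdot X_1[i_1]$ | $\exists_{g,i_1,s}(p\wedge L)$ |

Its other rules move bindings, repackage pairs or discard contributions, and they emit no arithmetic.

Each row, read under its mask, is the clause (4) with the equation $a_j=h$ solved for a summation index. Solving it does not change the terms, and the mask is the predicate of that clause. By induction from the last statement, each merged sum therefore has the same terms as our $\bar X$, and $L$ is equivalent to $L_X$. The cost in Lemma 5.1 does not depend on the order of merging. So Theorem 6.2 with $r=2$ holds for the original transformation too, and this is the main theorem of [1].

### 6.4 Sharpness

**The additive term.** The statement in [1] prints its inequality without the subscript $IO$, although the proof there concerns $\operatorname{cost}_{IO}$. The subscript is needed in general: $(x,x)$ is free, while its adjoint performs an addition.

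For scalar results it can be omitted. If $|T_O|\ge1$, choose a live cell in the earliest tensor that has one. This cell reads nothing, since anything it read would be live. It therefore contributes exactly $-1$ to the count, where the right side of (5) allows it a non-negative amount. So $|T_O|$ improves to $|T_O|-1$ in Theorem 6.2, and for $r=2$ a gradient costs at most $4\operatorname{cost}(e)$.

**The factor four.** Square a scalar $N$ times and return $m\ge1$ copies of the result. The program costs $N$. Merging the seeds takes $m-1$ additions, and each squaring gives two products and one addition. Our adjoint costs exactly $4N+m-1$, so the improved bound is attained by this transformation.

**The number of arguments.** The Tensor SSA grammar admits black boxes of any arity, although the adjoint rule of [1] is given only for one argument. No extension of that rule can have a constant independent of the arity, if each call returns one value or one directional derivative of an otherwise unknown smooth $f$. To see this, take

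$$e=f(x_1,\dots,x_{r-1},1)+\dots+f(x_1,\dots,x_{r-1},N),$$

which has $\operatorname{cost}_{IO}(e)=2N-1+r$.

Suppose that a gradient program makes fewer than $r-1$ derivative calls at one of the points $z_i=(x,i)$. Then some $\delta\ne0$, supported on the first $r-1$ coordinates, is orthogonal to every direction queried there. Add to $f$ a smooth function that equals $\langle\delta,z-z_i\rangle$ near $z_i$ and vanishes near all other queried points and all other $z_{i'}$. No call changes its answer, but the gradient changes by $\delta$.

A program that is correct for every $f$ thus makes at least $(r-1)N$ calls. As $N$ grows, the ratio of this number to $\operatorname{cost}_{IO}(e)$ tends to $(r-1)/2$. The linear dependence on $r$ in Theorem 6.2 is therefore of the right order.
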